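# Active Learning Using Arbitrary Binary Valued Queries and Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni, Mitter, and Tsitsiklis showed that a learner who asks arbitrary yes/no questions, and must output a member of the concept class, can learn under all distributions only if the class is finite. We determine how many random examples must be added to the questions. For every infinite class of finite VC dimension the number is $\Theta(\epsilon^{-1}\ln(1/\delta))$, and as $\epsilon,\delta\to0$ the leading constant lies between $1/2$ and $1$. Both extremes occur. The upper bound removes the factor $\log(1/\epsilon)$ from the best bound previously available for general classes. At constant confidence it is $O(\epsilon^{-1}d\log(2dd^*)\log^2(2d))$, where $d$ and $d^*$ are the VC dimension and its dual. The examples need no labels, and for a fixed class and confidence $O(\log(1/\epsilon))$ questions suffice. It follows that questions can save an unbounded factor on a dense-in-itself class, contrary to a conjecture of the same authors.

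**Keywords:** PAC-learning, active learning, queries, proper learning, VC dimension

## 1. Introduction

In the PAC model (Valiant, 1984; Blumer et al., 1989), a learner sees labeled examples drawn from an unknown distribution. With probability greater than $1-\delta$, it must name a hypothesis whose error is below $\epsilon$. The learner is called *proper* if the hypothesis always belongs to the concept class.

Kulkarni, Mitter, and Tsitsiklis (1993) studied proper learners with the strongest possible binary oracle, one that answers any yes/no question about the concept and the distribution. Their distribution-free results describe two extremes. A learner that has only questions can learn only finite classes (their theorem 2). A learner that is also told the distribution can learn any class of VC dimension $d$ with $O(d\log(1/\epsilon))$ questions (their theorems 3 and 4). They left open the intermediate case, in which the learner has questions and random examples. Eisenberg and Rivest (1990) had shown that dense-in-itself classes need $\Omega(\epsilon^{-1}\ln(1/\delta))$ examples even with membership queries. Kulkarni et al. conjectured that on such classes arbitrary questions save only a constant factor.

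The best general upper bound for this problem that we know of is still the passive one, $O(\epsilon^{-1}(d\log(1/\epsilon)+\log(1/\delta)))$. Alon et al. (2019) showed that this many unlabeled examples give a finite cover of the class, from which questions can select a hypothesis. The factor $\log(1/\epsilon)$ has been removed in two settings. Hanneke (2016) removed it by using hypotheses outside the class, and Hopkins et al. (2024) turned this into a list of such hypotheses built from unlabeled examples. Bousquet et al. (2020) removed it for proper learners when a Helly-type parameter of the class is bounded, and showed that passive proper learners cannot always avoid it.

In this article we remove the factor for every class of finite VC dimension, with a proper learner. Write $L=\ln(1/\delta)$ and $K=d\log(2dd^*)\log^2(2d)$, where $d^*$ is the dual VC dimension. We show that for every infinite class, and every $0<\theta\le1$, the number $m$ of examples needed satisfies

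$$\frac{(1-2\epsilon)L}{2\epsilon}\;\le\; m\;\le\;\frac{(1+\theta)L+O(\theta^{-2}K\sqrt L)}{\epsilon}.$$

Theorem 2 of Kulkarni et al. is the statement that $m\ne0$. The upper bound also shows that the knowledge of the distribution assumed in their theorem 3 can be replaced by $O(1/\epsilon)$ unlabeled points, for a fixed class and confidence. The number of questions remains $O(\log(1/\epsilon))$.

The closest work in technique is the proper sample compression theorem of Chernikov (2026). From it we take the plan of letting small sets of points vote for a partial labeling, which then yields either a concept or a test point that simplifies the class. That plan draws on the minimax argument of Moran and Yehudayoff (2016) and is related to the shattering rules of Hanneke (2012). The usual generalization bound for compression does not give our result. It contains the factor $\log(1/\epsilon)$, and proper schemes can require size exponential in $d$ (Hanneke & Shaeiri, 2026), whereas $K=O(d^2\log^2(2d))$ always. Our proof does not use the compression theorem.

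Section 2 contains the definitions. Section 3 proves the upper bound for constant confidence. Section 4 treats arbitrary confidence, proves the main result (theorem 2), and shows in what respects it is sharp. The counterexample to the conjecture is given there.

## 2. Definitions of learning from examples and questions

Let $X$ be the instance space and $C$ a nonempty class of subsets of $X$. We identify concepts with their indicator functions. The *error* of $f$ for a target $c$ and a distribution $P$ is $P(f\Delta c)$. Throughout, $\log$ has base 2, $0<\epsilon<1/2$, and $0<\delta\le1/2$. In sections 2–4, constants hidden by $O(\cdot)$ are absolute unless a parameter is said to be fixed.

**Definition 1 (Learning from Examples and Questions)** *An $(m,q)$-learner receives $m$ independent examples drawn from $P$ and labeled by $c$. It asks at most $q$ yes/no questions about the pair $(c,P)$ and outputs a member of $C$. The questions are arbitrary and may depend on the examples, the earlier answers, and internal randomness. It* learns $C$ to $(\epsilon,\delta)$ *if, for all $c\in C$ and all $P$, its error is below $\epsilon$ with probability greater than $1-\delta$. We write $m_C(\epsilon,\delta)$ for the least $m$ such that this is possible with some finite $q$.*

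**Definition 2 (VC Dimension and Dual VC Dimension)** *The VC dimension $d$ of $C$ is the largest size of a set of points on which $C$ realizes every labeling. The dual VC dimension $d^*$ is the VC dimension of the family of sets $\{f\in C:f(x)=1\}$, $x\in X$.*

Assouad (1983) showed that $d^*<2^{d+1}$. If $C$ is infinite, then $d,d^*\ge1$.

We assume the customary measurability conditions under which a class of finite VC dimension obeys the uniform law of large numbers. If the set of samples on which our learner fails is not measurable, the upper bound applies to each measurable subset of it. These conventions are unnecessary for countable $X$. They enter only when we pass from finitely supported distributions to general ones.

Besides the lemma of Sauer (1972) and the minimax theorem for finite games, we use two standard facts. In both, $\mathcal E$ is a family of subsets of a finite set, of VC dimension at most $d$, where $d\ge1$. The numbers $a_1,a_2\ge1$ are absolute constants.

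**Fact 1** *Let $\nu_1,\dots,\nu_n$ be independent, identically distributed random measures of total mass at most 1, with mean $\bar\nu$. Then*
$$\mathbb E\sup_{E\in\mathcal E}\Big|\frac1n\sum_i\nu_i(E)-\bar\nu(E)\Big|\le a_1\sqrt{d/n}.$$

For unit point masses this is the usual uniform convergence bound (Devroye & Lugosi, 2001). In general, put any missing mass on a new point outside all the sets, draw one point from each $\nu_i$, and apply Jensen's inequality.

A *Poisson sample of rate $t$* consists of a Poisson($t$) number of independent draws from $P$. The numbers of occurrences of different points are then independent.

**Fact 2** *Let $0<\alpha\le\rho$, $0<\beta\le1/2$, and $P(R)\le\rho$. Put $t=(a_2/\alpha)(d\ln(2\rho/\alpha)+\ln(1/\beta))$. With probability at least $1-\beta$, a Poisson sample of rate $t$ has at most $2t\rho$ points in $R$ and meets every set $E\cap R$ with $E\in\mathcal E$ and $P(E\cap R)\ge\alpha$.*

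Indeed, the first assertion fails with probability at most $e^{-t\rho/3}$. The second is vacuous unless $p=P(R)\ge\alpha$. In that case at least $tp/2$ points fall in $R$, except with probability $e^{-tp/8}$. Now apply the $\epsilon$-net theorem (Blumer et al., 1989) to $P(\cdot\mid R)$ with parameter $\alpha/p$. It requires $O((p/\alpha)(d\ln(2p/\alpha)+\ln(1/\beta)))$ points.

## 3. Active learning for a fixed confidence

In this section $C$ is infinite and has finite VC dimension. We associate with each unlabeled sample a short list of concepts, and show that the list contains an accurate one with probability at least $1/2$. The learner can then ask for the binary digits of its position.

We use the following parameters:

$$r=200d,\quad J=512r+1,\quad \beta=\frac1{24J},\quad u=\lceil(16a_1)^2d^*\rceil,\quad v=\lceil(64a_1/\beta)^2d\rceil,$$

$$s=\lceil(8a_1/\epsilon)^2(d+d^*)\rceil,\quad n=\Big\lfloor\frac1{Juv\epsilon}\Big\rfloor,\quad \rho_0=\frac{Ju^2vr\epsilon}{\beta},\quad \rho=Jv(\rho_0+\epsilon),$$

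$$\ell=\lfloor\log J\rfloor+1,\quad \alpha=\frac{\epsilon}{256\ell},\quad t=\frac{a_2}{\alpha}\Big(d\ln\frac{2\rho}{\alpha}+\ln\frac1\beta\Big),\quad k=\lfloor2t\rho\rfloor.$$

The cases $n=0$ and $\rho>1$ are allowed. What matters is that $\rho/\alpha$ and $k$ do not depend on $\epsilon$ and are polynomial in $dd^*$. In particular, $(\ell+1)t=O(K/\epsilon)$.

It is convenient to add limit points to $X$. Regard $x\in X$ as the element $(f(x))_{f\in C}$ of the compact space $\{0,1\}^C$, and let $\bar X$ be the closure of these elements. Each concept is a continuous function on $\bar X$. On any finite set of concepts, a point of $\bar X$ behaves like some point of $X$. Hence passing to $\bar X$ changes neither $d$ nor $d^*$. A *partial labeling* is a function $h$ from a subset of $\bar X$ to $\{0,1\}$ such that $h^{-1}(0)$ and $h^{-1}(1)$ are closed in $\bar X$.

**Lemma 1** *For every nonempty $Z\subseteq C$ and every partial labeling $h$, one of the following exists:*

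*(a) concepts $g_1,\dots,g_s\in Z$ such that, at each point of $\operatorname{dom}h$, at most $\epsilon s/4$ of them disagree with $h$;*

*(b) points $y_1,\dots,y_s\in\operatorname{dom}h$ such that every $f\in Z$ disagrees with $h$ at one of them.*

**Proof:** We may assume that $\operatorname{dom}h$ is nonempty. The sets $G_f=\{y\in\operatorname{dom}h:f(y)\ne h(y)\}$ are closed and form a family of VC dimension at most $d$. Suppose (b) fails. By compactness of $(\operatorname{dom}h)^s$, there is a finite $Z_0\subseteq Z$ such that no $s$ points meet all the $G_f$ with $f\in Z_0$.

Consider the game in which one player chooses $y\in\operatorname{dom}h$, the other chooses $f\in Z_0$, and the first wins if $y\in G_f$. Only finitely many choices of $y$ are distinguishable. If the value exceeded $\epsilon/8$, then by fact 1 some $s$ draws from an optimal distribution of points would meet every $G_f$. So there is a distribution on $Z_0$ under which each $y$ lies in $G_f$ with probability at most $\epsilon/8$. By fact 1 for the dual family, some $s$ draws from this distribution satisfy (a). ■

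For each pair $(Z,h)$, fix one such sequence and call it $\mathcal O(Z,h)$. This choice does not involve the target or the distribution.

A finite set $A$ of points divides $Z$ into nonempty *cells*, two concepts sharing a cell when they agree on $A$. Let $n_Z(A)$ be the number of cells. Given sets $A_1,\dots,A_u$, give each cell of $A_i$ the weight $1/(u\,n_Z(A_i))$, so that the total weight is 1. Let $w_b(y)$ be the weight of the cells all of whose members take the value $b$ at $y$. The *vote* of $A_1,\dots,A_u$ in $Z$ is defined by

$$h(y)=b\quad\text{if and only if}\quad w_b(y)>1/2.$$

Each $h^{-1}(b)$ is a finite union of intersections of closed sets, so $h$ is a partial labeling.

**Definition 3 (The List of a Sample)** *A* proposal *for $Z$ consists of sets $A_1,\dots,A_u$ of at most $r$ points each, a labeled set of at most $k$ points, and an index $i\le s$. Let $h$ be the vote of $A_1,\dots,A_u$ in $Z$. Let $\tilde Z$ be the part of $Z$ consistent with the labeled set, which we require to be nonempty. The proposal* yields *the $i$th entry of $\mathcal O(\tilde Z,h)$, a concept or a point of $\bar X$.*

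*A* step *assigns labels to at most $v$ points yielded by proposals for $Z$ and to at most $k$ further points. It replaces $Z$ by the part consistent with these labels.*

*For a finite $S\subseteq X$, the list $\mathcal L_\epsilon(S)$ consists of all concepts yielded by a proposal for a class obtained from $C$ in at most $J$ steps. All points used, other than those yielded by proposals, must belong to $S$.*

The list increases with $S$. Each of its members is described by $O(Jv(ur+k))$ symbols from an alphabet of size $O(|S|+s)$. Therefore

$$|\mathcal L_\epsilon(S)|\le(|S|+1/\epsilon)^{(2dd^*)^{O(1)}}.\tag{1}$$

For the rest of the section, fix a target $c$ and a finitely supported $P$. Split the atoms of $P$ into pieces of probability at most $\epsilon/4$, and call the resulting finite probability space $\Omega$. Each piece carries the same labels as the point it came from. Write $E_f$ for the set of points, in $\Omega$ or $\bar X$, at which $f$ and $c$ differ.

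We show that a good sequence of steps exists by following a potential. The steps may be chosen with knowledge of $c$ and $P$, since the list includes all choices. For nonempty $Z$, put

$$\varphi_Z(A)=\log n_Z(A)-\frac{|A|}{16},\qquad \psi(Z,S)=\max_{A\subseteq S}\varphi_Z(A),\qquad \Psi(Z)=\mathbb E_{S\sim P^n}\,\psi(Z,S).$$

Call $A\subseteq S$ *efficient* if $\varphi_Z(A)\ge\psi(Z,S)-1/16$. We have $\varphi_Z(\emptyset)=0$. When $|A|>r$, Sauer's bound $n_Z(A)\le(e|A|/d)^d$ gives $\varphi_Z(A)<-1/16$. Thus efficient sets have at most $r$ points, and $0\le\Psi(Z)\le r$. Also, $\Psi$ cannot increase when $Z$ shrinks. Define

$$B(Z,S)=\{x\in\Omega:\psi(Z,S\cup\{x\})>\psi(Z,S)\}.$$

**Lemma 2** *If $S\sim P^n$, then $\mathbb E\,P(B(Z,S))\le r/(n+1)$. If $A\subseteq S$ is efficient and $x\in\Omega\setminus B(Z,S)$, then at most $1/8$ of the cells of $A$ contain concepts that differ at $x$.*

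**Proof:** Among $n+1$ independent points, the maximum defining $\psi$ is attained using at most $r$ of them. Deleting any other point leaves $\psi$ unchanged. The first claim follows by symmetry.

For the second, we may assume $x\notin A$. If $x$ splits a fraction $\sigma$ of the cells, then

$$\varphi_Z(A)+\log(1+\sigma)-\tfrac1{16}=\varphi_Z(A\cup\{x\})\le\psi(Z,S)\le\varphi_Z(A)+\tfrac1{16}.$$

Hence $\sigma\le\log(1+\sigma)\le1/8$. ■

We next describe one round. It starts with a class $Z$ containing $c$ and a set $U\subseteq\Omega$ such that

$$P(E_f\cap U)<\epsilon/256\quad\text{for all }f\in Z.\tag{2}$$

A *trial* consists of $u$ independent samples $S_1,\dots,S_u$ from $P^n$. Its *region* is $R=\bigcup_iB(Z,S_i)\setminus U$. Draw $v$ independent trials, and let $R^+$ be the union of those regions whose probability is at most $\rho_0$. Independently, let $N$ be the part outside $U$ of a Poisson sample of rate $t$.

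**Lemma 3** *With probability at least $1-5\beta$, one of the following holds, with all proposals using only points of the trials and of $N\cap R^+$.*

*(A) Some proposal for $Z$ yields a concept of error below $\epsilon$.*

*(B) There are a set $Y$ of at most $v$ points yielded by proposals for $Z$, and a set $W\subseteq\Omega$ with $P(W)\le v\epsilon$, such that*
$$Z'=\{f\in Z: f=c\text{ on }Y,\ P(E_f\cap W)<\epsilon/256\}$$
*satisfies $\Psi(Z')\le\Psi(Z)-1/512$.*

**Proof:** Call a trial *valid* if $P(R)\le\rho_0$, at most $k$ points of $N$ lie in $R$, and $N$ meets every $E_f\cap R$ of probability at least $\alpha$. By lemma 2, $\mathbb E\,P(R)\le ur/(n+1)\le\beta\rho_0$. By Markov's inequality and fact 2, a trial is invalid with probability at most $2\beta$. So, except on an event of probability at most $4\beta$, the sample $N$ is such that a trial is valid with conditional probability at least $1/2$. Fix such an $N$. The trials remain independent and identically distributed.

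*The outcome of a trial.* Add a symbol $*$, standing for success, and let $E_f^*=E_f\cup\{*\}$. These sets form a family of VC dimension at most $d$. Given a trial and efficient sets $A_i\subseteq S_i$, we define a measure $\nu$, breaking all ties by a fixed rule. If the trial is invalid, put $\nu=0$.

Otherwise let $h$ be the vote of the $A_i$ in $Z$, and let $\tilde Z$ be the part of $Z$ that agrees with $c$ on $N\cap R$. Call a point $y$ *useful* if $w_{1-c(y)}(y)\ge1/4$, and let $D$ be the set of useful points of $\Omega$. There are three cases.

1. $P(D)\ge\epsilon/4$. Choose $D'\subseteq D$ with $\epsilon/4\le P(D')\le\epsilon/2$, and put $\nu=P(\cdot\mid D')$.

2. $P(D)<\epsilon/4$ and $\mathcal O(\tilde Z,h)$ consists of points. Since $c\in\tilde Z$, one of these points has $h(y)\ne c(y)$. It is useful and is yielded by a proposal. Let $\nu$ be the unit mass at $y$.

3. $P(D)<\epsilon/4$ and $\mathcal O(\tilde Z,h)$ consists of concepts. Let $\nu$ be the unit mass at $*$.

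In case 3, alternative (A) holds. To see this, note that by averaging one of the concepts, $g$, disagrees with $h$ on a part of $\operatorname{dom}h$ of probability at most $\epsilon/4$. At a point $x\in\Omega$ outside $U\cup R\cup D$, the split cells have weight at most $1/8$ by lemma 2, and $w_{1-c(x)}(x)<1/4$. Hence $h(x)$ is defined and equals $c(x)$. Using (2) on $U$ and validity on $R$, we get

$$P(E_g)<\epsilon/4+\epsilon/256+\alpha+\epsilon/4<\epsilon.$$

*A game.* Player I chooses a rule that selects efficient sets $A_1,\dots,A_u$ for every possible trial. This determines a random measure $\nu$. Player II chooses, for every $S\in\Omega^n$, an efficient set $A\subseteq S$ and a representative of each of its cells. This determines a random concept $f$: draw $S\sim P^n$ and take the representative of a uniformly chosen cell. The payoff to I is $\mathbb E\,\nu(E_f^*)$, with $\nu$ and $f$ independent. Only finitely many points can receive mass from $\nu$, so the game is effectively finite.

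We claim that its value is at least $1/16$. Fix a mixed strategy of II, and let $\mu$ be the resulting law of $f$. Player I draws $u$ independent pure strategies from this mixture, and uses the $i$th to select $A_i\subseteq S_i$. Let $\mu_i$ be the uniform distribution on the corresponding representatives. The $\mu_i$ are independent and identically distributed with mean $\mu$. By fact 1 for the dual family,

$$\eta=\sup_{y\in\bar X}\Big|\frac1u\sum_i\mu_i\{f:y\in E_f\}-\mu\{f:y\in E_f\}\Big|$$

has expectation at most $1/16$. At a useful point, the average in this formula is at least $1/4$. Therefore $\int\nu(E_f^*)\,d\mu(f)\ge1/4-\eta$ in every valid trial. The payoff is thus at least $\frac12\cdot\frac14-\frac1{16}$, which proves the claim.

*The decrease in potential.* Fix an optimal mixed strategy for I, and let $\bar\nu$ be the mean of $\nu$ under it. Put

$$Z^-=\{f\in Z:\bar\nu(E_f^*)<1/32\}.$$

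For each $S$, let $\kappa(S)$ be the minimum, over efficient $A\subseteq S$, of the fraction of cells of $A$ that are disjoint from $Z^-$. Player II may use a minimizing $A$ and take representatives in $Z^-$ whenever possible. This shows that $1/16\le\mathbb E\kappa(S)+1/32$.

Let $Z''$ be any nonempty subclass of $Z^-$. If $A$ is efficient for $Z$, then

$$\varphi_{Z''}(A)\le\varphi_Z(A)+\log(1-\kappa(S))\le\psi(Z,S)-\kappa(S).$$

If it is not, then $\varphi_{Z''}(A)<\psi(Z,S)-1/16$. In both cases $\varphi_{Z''}(A)\le\psi(Z,S)-\kappa(S)/16$. Hence

$$\Psi(Z'')\le\Psi(Z)-1/512.\tag{3}$$

Finally, use the optimal strategy independently in the $v$ trials, obtaining $\nu_1,\dots,\nu_v$. By fact 1 and Markov's inequality, with probability at least $1-\beta$,

$$\bar\nu(E_f^*)\le\frac1v\sum_j\nu_j(E_f^*)+\frac1{64}\quad\text{for all }f\in C.$$

Suppose this holds. If some trial is in case 3, we have (A). Otherwise let $Y$ consist of the points from case 2, and let $W$ be the union of the sets $D'$ from case 1. Every $f\in Z'$ has $\nu_j(E_f^*)<1/64$ for every $j$. Thus $c\in Z'\subseteq Z^-$, and (3) gives (B). ■

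Drawing new Poisson samples in every round would cost a further factor of order $d$. We avoid this by inspecting each sample only on the regions that have arisen so far. The regions are grouped in dyadic blocks, as in the logarithmic method of Bentley and Saxe (1980).

**Theorem 1** *There is an integer $m_0(\epsilon)=O(K/\epsilon)$ with the following property. For every $c\in C$ and every finitely supported $P$, if $S$ consists of $m_0(\epsilon)$ independent draws from $P$, then $\mathcal L_\epsilon(S)$ contains a concept of error below $\epsilon$ with probability at least $1/2$.*

**Proof:** Take independent Poisson samples $N_*,N_0,\dots,N_{\ell-1}$ of rate $t$. For $1\le j\le J$, let $2^{e(j)}$ be the largest power of 2 dividing $j$, and put $j'=j-2^{e(j)}$. Start with $Z_0=C$ and $U_0=\emptyset$, which satisfy (2).

In round $j$, apply lemma 3 to $(Z_{j-1},U_{j-1})$, with new trials and with $N=N_*\setminus U_{j-1}$. Inspect $N_*$ only on $R^+$. This is enough to decide whether (A) or (B) holds. If (A) holds, stop with success, and if neither holds, stop with failure. Otherwise choose the first pair $(Y,W)$ satisfying (B) in a fixed order. This choice depends only on inspected data, although the proof of its existence used all of $N$.

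Now set

$$U_j=U_{j-1}\cup R^+\cup W,\qquad V_j=U_j\setminus U_{j'}.$$

Then $P(V_j)\le P(U_j)\le jv(\rho_0+\epsilon)\le\rho$. Inspect $N_{e(j)}$ on $V_j$. Stop with failure unless it has at most $k$ points there and meets every $E_f\cap V_j$ of probability at least $\alpha$. Let $Z_j$ be the part of $Z_{j-1}$ that agrees with $c$ on $Y$ and on $N_{e(j)}\cap V_j$. This is a step in the sense of definition 3.

The set $U_j$ is the union of the blocks $V_j,V_{j'},V_{j''},\dots$. There is one block for each binary digit 1 of $j$, so there are at most $\ell$. Every $f\in Z_j$ has error below $\alpha$ on each of them. Hence $(Z_j,U_j)$ satisfies (2). Since $W\subseteq U_j$, it follows that $Z_j\subseteq Z'$, and so

$$\Psi(Z_j)\le\Psi(Z_{j-1})-1/512.$$

We always have $c\in Z_j$ and $0\le\Psi(Z_j)\le r$. As $J>512r$, the process stops within $J$ rounds.

To bound the probability of failure, recall that the numbers of occurrences of different points in the Poisson samples are independent. Conditional on the history, those not yet inspected retain their original joint law. Before round $j$, the sample $N_*$ was inspected only inside $U_{j-1}$, so lemma 3 applies conditionally. The sample $N_{e(j)}$ was inspected only in rounds $i\le j-2^{e(j)+1}<j'$, and hence only inside $U_{j'}$. So fact 2 applies conditionally to $V_j$. The total probability of failure is at most $6\beta J=1/4$.

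The trials use at most $Jvun\le1/\epsilon$ examples. By Markov's inequality, the Poisson samples use at most $4(\ell+1)t$ examples with probability at least $3/4$. Take all of them from one stream of independent draws, and put $m_0=\lceil1/\epsilon+4(\ell+1)t\rceil$. With probability at least $1/2$, the process succeeds using only the first $m_0$ draws. The concept it finds then belongs to their list. ■

Thus the $\epsilon$-net theorem is applied only to regions whose probability is at most a fixed multiple of $\epsilon$. This is why $\log(dd^*)$ takes the place of $\log(1/\epsilon)$.

## 4. Distribution-free active learning for arbitrary confidence

Repeating the construction would raise the confidence at the price of multiplying $K$ by $L=\ln(1/\delta)$. The next lemma makes the coefficient of $L$ independent of the class. It uses the fact that conditioning makes exchangeable variables nearly independent, in the entropy form familiar from Raghavendra and Tan (2012) and Gavalakis and Kontoyiannis (2021). Entropy $H$ and relative entropy $\mathrm{KL}$ are measured in nats.

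**Lemma 4** *Let $C$ be infinite and of finite VC dimension, and let $0<\theta\le1$. Put*
$$\epsilon_0=\frac{\theta\epsilon}{6\ln(6/\theta)},\quad m_0=m_0(\epsilon_0),\quad z=\lceil3\sqrt{L/\theta}\,\rceil,\quad m=\Big\lceil\frac{(1+\theta)L}{\epsilon}\Big\rceil+2zm_0.$$
*For every $c\in C$ and every finitely supported $P$, the list $\mathcal L_{\epsilon_0}$ of an $m$-sample contains a concept of error below $\epsilon$ with probability greater than $1-\delta$.*

**Proof:** Suppose that failure has probability at least $\delta$. Let $(\xi_1,\dots,\xi_m)$ have the law $P^m$ conditioned on failure. This sequence is exchangeable, and its relative entropy from $P^m$ is at most $L$. Let $Q_j$ be the conditional law of $\xi_{j+1}$ given $\xi_1,\dots,\xi_j$, and put

$$\gamma_j=\mathbb E\,\mathrm{KL}(Q_j\|P)=\mathbb E\ln\frac1{P(\xi_1)}-H(\xi_{j+1}\mid\xi_1,\dots,\xi_j).$$

The $\gamma_j$ are nonnegative and nondecreasing, and the chain rule gives $\sum_{j<m}\gamma_j\le L$. Therefore

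$$\gamma_{zm_0}\le\frac L{m-zm_0}\le\min\Big\{\frac\epsilon{1+\theta},\frac L{zm_0}\Big\}.$$

Choose $j\in\{0,m_0,\dots,(z-1)m_0\}$ with $\gamma_{j+m_0}-\gamma_j\le\gamma_{zm_0}/z$. Write $Q=Q_j$, and let $M$ be the conditional law of $(\xi_{j+1},\dots,\xi_{j+m_0})$ given $\xi_1,\dots,\xi_j$. Every one-dimensional marginal of $M$ equals $Q$. The chain rule now gives

$$\mathbb E\,\mathrm{KL}(M\|Q^{m_0})=\sum_{i=0}^{m_0-1}(\gamma_{j+i}-\gamma_j)\le\frac L{z^2}\le\frac\theta9.\tag{4}$$

Since $\gamma_j\le\epsilon/(1+\theta)$, Markov's inequality shows that $\mathrm{KL}(Q\|P)<(1-\theta/3)\epsilon$ with probability at least $\theta/4$. Suppose this occurs, and put $\lambda=\ln(6/\theta)$. For any set $E$ with $P(E)\ge\epsilon$, the variational inequality for relative entropy gives

$$\mathrm{KL}(Q\|P)\ge-\lambda Q(E)-\ln\big(1-(1-e^{-\lambda})P(E)\big)\ge-\lambda Q(E)+(1-\theta/6)\epsilon.$$

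Hence $Q(E)>\epsilon_0$. So a concept with $Q$-error below $\epsilon_0$ has $P$-error below $\epsilon$.

By theorem 1, the list of a sample from $Q^{m_0}$ contains such a concept with probability at least $1/2$. The list of a sample from $M$ never does, because it is part of the list of a failing sample. Thus $\mathrm{KL}(M\|Q^{m_0})\ge\ln2$ on this event. The left side of (4) is then at least $(\theta/4)\ln2>\theta/9$, a contradiction. ■

For the lower bound we place most of the probability on one uninformative point, a device used by Blumer et al. (1989) and Alon et al. (2019), among others.

**Lemma 5** *Let $C$ be infinite and of finite VC dimension. If an $(m,q)$-learner learns $C$ to $(\epsilon,\delta)$, then $\delta\ge(1-2\epsilon)^m$.*

**Proof:** Choose $x_0\in X$ and a label $b$ such that $C'=\{f\in C:f(x_0)=b\}$ is infinite. There is an infinite set of points any two of which are separated by a member of $C'$, since otherwise $C'$ would be finite. Give the learner $m$ copies of the example $(x_0,b)$ and answer its questions by fair coin tosses. Let $\mu$ be the law of its output.

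For every $\eta>0$, some two of these points $x,y$ satisfy $\mu\{f:f(x)\ne f(y)\}<\eta$. Otherwise, take $(p+1)^{d^*}+1$ of the points. For large $p$, a union bound shows that $p$ independent draws from $\mu$ separate all their pairs with positive probability. This contradicts Sauer's lemma for the dual family.

Let the target be a member of $C'$ that separates $x$ and $y$. Let $P$ put mass $1-2\epsilon$ on $x_0$ and mass $\epsilon$ on each of $x$ and $y$. With probability at least $(1-2\epsilon)^m$, all examples equal $(x_0,b)$. The coin tosses reproduce the true answers with probability at least $2^{-q}$. So, given these examples and the true answers, the output separates $x$ and $y$ with probability at most $2^q\eta$. An output that does not separate them has error at least $\epsilon$. Hence $\delta\ge(1-2\epsilon)^m(1-2^q\eta)$, and we let $\eta\to0$. ■

We can now state the main result.

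**Theorem 2** *If $C$ is finite, then $m_C(\epsilon,\delta)=0$. If $C$ has infinite VC dimension, then $m_C(\epsilon,\delta)=\infty$. For every other class and every $0<\theta\le1$,*

$$\frac{(1-2\epsilon)L}{2\epsilon}\;\le\;m_C(\epsilon,\delta)\;\le\;\frac{(1+\theta)L+a\,\theta^{-2}K\sqrt L}{\epsilon},$$

*where $L=\ln(1/\delta)$, $K=d\log(2dd^*)\log^2(2d)$, and $a$ is an absolute constant. The upper bound is attained by a determinist learner that ignores the labels of the examples and asks at most $(2dd^*)^a\log(L/(\theta\epsilon))$ questions.*

**Proof:** A member of a finite class is identified by $\lceil\log|C|\rceil$ questions.

If the VC dimension is infinite, let $P$ be uniform on $p$ shattered points, and choose their labels uniformly at random. For fixed unlabeled examples and internal randomness, an $(m,q)$-learner has at most $2^{m+q}$ possible outputs. By Hoeffding's inequality it succeeds with probability at most $2^{m+q}e^{-2p(1/2-\epsilon)^2}$, which tends to zero as $p\to\infty$.

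In the remaining case, the lower bound follows from lemma 5 and the inequality $-\ln(1-x)\le x/(1-x)$.

For the upper bound, apply lemma 4 with accuracy $\epsilon'=\epsilon/(1+\theta/3)$, confidence parameter $\delta/2$, and $\theta/3$ in place of $\theta$. Since $(1+\theta/3)^2\le1+\theta$ and $\ln(18/\theta)=O(\theta^{-1/2})$, its sample size $m$ obeys the stated bound. The learner forms the list of its examples and asks for the position of the first member of least error. It outputs that member, or a fixed concept if the list is empty. Equation (1) bounds the number of questions.

It remains to allow an arbitrary $P$. Let $F$ be a measurable set of $m$-samples whose lists contain no concept of $P$-error below $\epsilon$. Let $\hat P$ be the empirical distribution of $p$ independent draws from $P$. By the uniform law of large numbers, with probability tending to 1, every concept of $\hat P$-error below $\epsilon'$ has $P$-error below $\epsilon$. When this happens, lemma 4 gives $\hat P^m(F)<\delta/2$. On the other hand, $|\mathbb E\hat P^m(F)-P^m(F)|\le m^2/p$, since $m$ uniformly chosen indices are distinct except with probability at most $m^2/p$. Letting $p\to\infty$ gives $P^m(F)\le\delta/2$. ■

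Thus, for any fixed infinite class of finite VC dimension, all limit points of $\epsilon\,m_C(\epsilon,\delta)/L$ as $\epsilon,\delta\to0$ lie in $[1/2,1]$.

The final result shows that this interval cannot be narrowed, and that the number of questions has the right order in $\epsilon$. Following Eisenberg and Rivest (1990), call $C$ *dense in itself* if, under every finite measure, every concept has other concepts arbitrarily close to it. Part (c) adapts the kind of example that Bousquet et al. (2020) use against passive proper learners.

**Theorem 3** *Let $\epsilon\le1/4$.*

*(a) For the class of all initial segments of the real line, $m_C(\epsilon,\delta)\le\lceil L/(2\epsilon)\rceil$.*

*(b) For the class of all sets of at most $d$ integers, $d^*\le1+\log d$ and*
$$m_C(\epsilon,\delta)\ge\max\{(1-\epsilon)L/\epsilon,\ d/(32\epsilon)\}.$$

*(c) There is a dense-in-itself class of VC dimension at most 3 such that every $(m,q)$-learner that learns it to $(\epsilon,\delta)$ satisfies*
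$$q\ln2+\frac m{\lfloor1/\epsilon\rfloor}\ge\ln\frac{1-\delta}\epsilon.$$

**Proof:** (a) List $\emptyset$, $\mathbf R$, and the open and closed initial segments ending at each example. Ask for the best of them. We may assume $\epsilon\le P(c)\le1-\epsilon$. Then each of the disjoint sets

$$\{x\in c:P(c\setminus(-\infty,x])<\epsilon\},\qquad\{x\notin c:P((-\infty,x)\setminus c)<\epsilon\}$$

has probability at least $\epsilon$. An example in either ensures success. So failure has probability at most $(1-2\epsilon)^m<e^{-2\epsilon m}$.

(b) If $p$ concepts are shattered by the dual family, each contains at least $2^{p-1}$ points. This gives the bound on $d^*$. For fixed examples and internal randomness, the possible outputs of an $(m,q)$-learner together contain at most $d2^q$ points.

First take $c=\{x\}$, with $x$ uniform in $\{1,\dots,p\}$ and $p$ large. Put mass $\epsilon$ on $x$ and the rest on 0. With probability $(1-\epsilon)^m$ all examples are 0, and the output then contains $x$ with probability at most $d2^q/p$. Hence $\delta\ge(1-\epsilon)^m$, which gives the first bound.

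Next let $c$ be a uniformly random $d$-subset of $\{1,\dots,p\}$. Put mass $4\epsilon/d$ on each of its points and the rest on 0. If $m\le d/(32\epsilon)$, then with probability at least $3/4$ fewer than $d/2$ points of $c$ are seen. The output contains an unseen point of $c$ with probability at most $d^22^q/(p-d)$. So the error exceeds $2\epsilon$ with probability at least $3/4-o(1)>\delta$.

(c) Let $X=(0,1)\times\mathbf T$, where $\mathbf T=\mathbf R/\mathbf Z$. The concepts are the circles with an arc removed,

$$c_{w,b}=\{w\}\times(\mathbf T\setminus(b,b+w]).$$

A shattered set lies on one circle, and arcs cannot label four points alternately, so $d\le3$. For small $\eta>0$, the set $c_{w,b}\Delta c_{w,b+\eta}$ is nonempty, and it decreases to the empty set as $\eta\downarrow0$. Hence the class is dense in itself.

Put $p=\lfloor1/\epsilon\rfloor+1$ and $x_i=(1/p,i/p)$ for $1\le i\le p$. Every concept contains either none of these points or all but one. In the $i$th instance, the target omits just $x_i$, and $P$ is uniform on the other $p-1$ points. An output of error below $\epsilon$ must also omit just $x_i$.

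There are at most $p^m$ samples, all labeled positively. Each has probability at most $(p-1)^{-m}$ in each instance. For a fixed sample and fixed internal randomness, the learner succeeds in at most $2^q$ instances. Summing over the instances gives

$$p(1-\delta)\le2^q\Big(\frac p{p-1}\Big)^m\le2^qe^{m/(p-1)}.$$

Since $p>1/\epsilon$, the claim follows. ■

Fix $\delta$ and consider the class in part (c). Without questions it requires $\Omega(\epsilon^{-1}\log(1/\epsilon))$ examples. By theorem 2 it can be learned with $O(1/\epsilon)$ examples and questions in total. So the constant-factor conjecture of Kulkarni et al. (1993) is false in their model of proper learning. Part (c) also shows that a learner using $O(1/\epsilon)$ examples on this class must ask $\log(1/\epsilon)-O(1)$ questions.

## 5. Discussion

We have determined, for each concept class and up to a factor depending only on its VC dimension, how many random examples a proper learner needs when it may also ask yes/no questions. For $\epsilon\le1/4$ the answer is zero, of order $\epsilon^{-1}\ln(1/\delta)$, or infinite. The Helly-type parameters that govern passive proper learning play no part.

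Part of what Kulkarni et al. expected is true in greater generality. The worst-case lower bound of Eisenberg and Rivest survives arbitrary questions for every infinite class, dense in itself or not. Comparison with the passive upper bound shows that, for a fixed infinite class, questions save at most a factor of order $1+\log(1/\epsilon)/\log(1/\delta)$. This is a constant when $\delta\le\epsilon$. For fixed $\delta$, theorems 2 and 3(c) show that the full logarithmic saving occurs.

The dependence on dimension is not completely settled. At constant confidence, our bound is $O(\epsilon^{-1}d\log^3(2d))$ whenever $d^*$ is polynomial in $d$. By theorem 3(b), this is optimal in the worst case over such classes, up to the logarithms. For unrestricted $d^*$, the worst-case coefficient of $1/\epsilon$ lies between order $d$ and order $d^2\log^2(2d)$, and we do not know where. Also, our number of questions is polynomial in $d^*$ and so may be exponential in $d$. It would be interesting to know whether $O(d/\epsilon)$ examples and $O(d\log(1/\epsilon))$ questions always suffice.
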